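\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\vb}{\mathbf v}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\E}{\mathcal E_h}
\newcommand{\K}{\mathcal K_\delta}
\newcommand{\ou}{\overline u}
\newcommand{\op}{\overline p}
\newcommand{\oz}{\overline z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Sharp error estimates for a space-time interface-fitted method\\ for moving-subdomain control problems with energy regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

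\begin{abstract}
We study the piecewise linear space-time interface-fitted method of Nguyen, Hoang, Le, and Ta for an energy-regularized control problem with a moving interface. For a piecewise $H^2$ state and adjoint, we prove first-order convergence in the discrete energy norm in every spatial dimension. We then drop the regularity assumption on the solution. If the domain is a convex polytope, the velocity field is $C^2$, and the $C^2$ interface stays away from the boundary, a desired state in $H^\theta$ yields the order $\min\{\theta,\frac12+\frac\theta3,\frac56\}$, with an additional factor $|\log h|^{1/2}$ at $\theta=1$. One family of quasi-uniform meshes attains all of these bounds. In the same setting, first order is recovered for desired states in $H^1$, either under explicit compatibility conditions or on meshes graded towards the initial and final times.
\end{abstract}

\section{Introduction}

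Let $\Omega\subset\R^m$, $m\ge1$, be a bounded Lipschitz polytope and let $Q_T:=\Omega\times(0,T)$. An interface $\Gamma(t)$, carried by a divergence-free field $\vb\in C([0,T],C^2(\overline\Omega))$, divides $\Omega$ into $\Omega_1(t)$ and $\Omega_2(t)$. It sweeps out a $C^2$ hypersurface $\Gamma^*$, which divides $Q_T$ into two Lipschitz open sets $Q_1$ and $Q_2$. With $\kappa:=\kappa_i>0$ constant in $Q_i$, the state $u=u(f)$ solves
\begin{equation}\label{eq:state}
\begin{cases}
\partial_tu+\vb\cdot\nabla u-\nabla\cdot(\kappa\nabla u)=f&\text{in }Q_T,\\
[u]=0,\quad[\kappa\nabla u\cdot\mathbf n]=0&\text{on }\Gamma^*,\\
u=0&\text{on }\partial\Omega\times(0,T)\text{ and on }\Omega\times\{0\},
\end{cases}
\end{equation}
in the weak sense, where brackets denote jumps. Let $W:=L^2(0,T;H^1_0(\Omega))$ with $\norm{w}_W^2:=\int_{Q_T}\kappa|\nabla w|^2$. For a desired state $u_d\in L^2(Q_T)$ and a parameter $\eta>0$, the control problem reads
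\begin{equation}\label{eq:control}
\min_{f\in W'}\ \frac12\norm{u(f)-u_d}^2_{L^2(Q_T)}+\frac\eta2\norm{f}^2_{W'}.
\end{equation}
We write $f^*$, $\ou$, and $\op$ for the optimal control, state, and adjoint.

\subsection{Relevant literature}

Finite elements on unstructured simplicial space-time meshes were analyzed by Steinbach \cite{St} for the heat equation. Langer, Steinbach, Tr\"oltzsch, and Yang \cite{LSTY} applied them to energy-regularized control without an interface, and obtained first order for a state and adjoint in $H^2(Q_T)$. Estimates in terms of the regularity of $u_d$ appear in \cite{LSY}. They concern a different quantity, namely the distance between the discrete state and $u_d$ when $\eta=h^2$. Quasi-optimality of such schemes is discussed in \cite{SW}, and tensor-product meshes are treated in \cite{LRS}. For a related least-squares method, reduced rates caused by incompatible data are observed numerically in \cite{GS}.

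Interface-fitted versions were developed for the state equation in \cite{NLHT} and for an inverse source problem in \cite{TNH}. The work closest to ours is that of Nguyen, Hoang, Le, and Ta \cite{NHLT} on Problem \eqref{eq:control}. Their main result \cite[Theorem~4.5]{NHLT} assumes $m\le2$, quasi-uniform meshes, and $\ou,\op\in H^1(Q_T)\cap H^s(Q_1\cup Q_2)$. For $2\le s\le\frac{m+3}2$, it bounds the error in a discrete energy norm by $Ch|\log h|^{1/2}$ if $m=1$ and by $Ch^{2/3}$ if $m=2$. For $s>\frac{m+3}2$, the bound is $Ch$. The constants depend on $\eta$, and the result does not say which desired states produce the assumed regularity.

Several of our tools are known. For elliptic problems, Li, Melenk, Wohlmuth, and Zou \cite{LMWZ} obtained optimal rates on approximately fitted meshes from an inequality on thin strips. A related inequality is used in \cite[Lemma~3.3]{NLHT}. Our interpolation argument is that of Veeser \cite{Ve}. Regularity is obtained by the classical Galerkin method in coordinates that follow the interface; compare \cite{ERS}. We also use Peetre's $K$-functional \cite{BL} and the familiar idea of resolving start-up singularities by grading in time; see, e.g., \cite{SS}.

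\subsection{Contributions and outline}

We keep the scheme and the norm of \cite{NHLT}. First, Theorem~\ref{thm:H2} gives the bound $Ch$ for $s=2$ and every $m$. On quasi-uniform meshes, its constant is independent of $\eta$ when the adjoint is scaled by $\eta^{-1}$.

This regularity still fails for data as simple as $u_d=1$ (Remark~\ref{rem:fail}). Our main results therefore make no assumption on $\ou$ and $\op$. They hold for fixed $\eta$ under the following hypothesis on the data.
\begin{itemize}
\item[(H)] $\Omega$ is convex, $\vb\in C^2(\overline{Q_T})$, $\Gamma(0)$ is a compact $C^2$ hypersurface without boundary, and $\Gamma(t)\subset\Omega$ for all $t\in[0,T]$.
\end{itemize}
Theorem~\ref{thm:main} bounds the error on shape-regular fitted meshes by $C\rho_\theta(h)\norm{u_d}_{H^\theta(Q_T)}$, where
\begin{equation}\label{eq:rho}
\rho_\theta(h):=\begin{cases}
h^\theta&\text{if }0\le\theta\le\frac34,\\
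h^{1/2+\theta/3}&\text{if }\frac34<\theta<1,\\
h^{5/6}|\log h|^{1/2}&\text{if }\theta=1,\\
h^{5/6}&\text{if }\theta>1.
\end{cases}
\end{equation}
Theorem~\ref{thm:sharp} shows that every line of \eqref{eq:rho}, including the logarithm, is attained on quasi-uniform meshes built from any quasi-uniform fitted meshes of $\Omega$. Thus the rates are sharp over the class of admissible meshes, although particular meshes can do better. For $u_d\in H^1(Q_T)$, Corollary~\ref{cor:first} restores first order under compatibility conditions, or on graded meshes without such conditions.

Section~\ref{sec:prelim} collects notation and two inequalities. Section~\ref{sec:system} splits the solution of the optimality system into a piecewise $H^2$ part and two layers in time. The upper bounds are proved in Section~\ref{sec:fem} and the lower bounds in Section~\ref{sec:sharp}.

\section{Preliminaries}\label{sec:prelim}

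We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner product and norm of $L^2(Q_T)$, and add a subscript $G$ for $L^2(G)$. The space-time gradient is $D:=(\nabla,\partial_t)$, and $w(t):=w(\cdot,t)$. Positive constants $c,C$ are independent of $h$, of the parameter $\delta$ below, and of the functions being estimated. Unless stated otherwise, they may depend on the geometry, $\vb$, $\kappa$, $\eta$, the Sobolev indices, and the constants in the mesh assumptions.

Let $U:=\{w\in W:\partial_tw\in W'\}$ with its graph norm. The subspaces of functions vanishing at $t=0$ and at $t=T$ are $U_0$ and $U_T$. We set $X:=H^1(Q_T)\cap H^2(Q_1\cup Q_2)$, with the norm of $H^2(Q_1\cup Q_2)$, and
\[
A:=-\nabla\cdot(\kappa\nabla\,\cdot\,),\qquad L:=\partial_t+\vb\cdot\nabla+A,\qquad L^*:=-\partial_t-\vb\cdot\nabla+A.
\]
By \cite[Theorem~2.1]{NLHT} and time reversal, $L:U_0\to W'$ and $L^*:U_T\to W'$ are isomorphisms. Since $\nabla\cdot\vb=0$, the form $a(u,\varphi):=\langle Lu,\varphi\rangle$ satisfies
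\begin{equation}\label{eq:adj}
a(\phi,z)=\langle L^*z,\phi\rangle\qquad\forall\phi\in U_0,\ z\in U_T.
\end{equation}

We need the strip inequality \cite[Lemma~2.1]{LMWZ}. If $G$ is a bounded Lipschitz open set and $G_\varepsilon$ consists of its points within distance $\varepsilon$ of $\partial G$, then
\begin{equation}\label{eq:strip}
\norm g^2_{G_\varepsilon}\le C\varepsilon\norm g_G\norm g_{H^1(G)}\qquad\forall g\in H^1(G),\ \varepsilon>0.
\end{equation}
It follows by integrating the one-dimensional inequality $\norm g_{L^\infty}^2\le C\norm g_{L^2}\norm g_{H^1}$ in Lipschitz charts.

Throughout, $0<\delta\le\delta_0:=\frac12\min\{1,\sqrt T\}$. We fix $\zeta\in C^\infty(\R)$ with $\zeta=1$ on $(-\infty,\frac12]$ and $\zeta=0$ on $[1,\infty)$. Incompatibility with the boundary condition is measured by the following norm on $L^2(\Omega)$:
\begin{equation}\label{eq:K}
\K(g):=\min_{w\in H^1_0(\Omega)}\big(\norm{g-w}^2_\Omega+\delta^2\norm{\nabla w}^2_\Omega\big)^{1/2}.
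\end{equation}

\begin{lemma}\label{lem:K}
For $g\in H^1(\Omega)$, we have
\begin{equation}\label{eq:K1}
\K(g)\le C\big(\delta\norm g_{H^1(\Omega)}+\delta^{1/2}\norm g_\Omega^{1/2}\norm g_{H^1(\Omega)}^{1/2}\big).
\end{equation}
For $g\in H^\sigma(\Omega)$, we have
\begin{equation}\label{eq:K2}
\K(g)\le C\norm g_{H^\sigma(\Omega)}\begin{cases}\delta^\sigma&\text{if }0<\sigma<\frac12,\\ \delta^{1/2}|\log\delta|^{1/2}&\text{if }\sigma=\frac12,\\ \delta^{1/2}&\text{if }\sigma>\frac12.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:K1}, take $w=g\min\{1,\dist(\cdot,\partial\Omega)/\delta\}$ in \eqref{eq:K} and apply \eqref{eq:strip}. For \eqref{eq:K2}, extend $g$ to $H^\sigma(\R^m)$ and split it into dyadic frequency blocks $g_j$, $j\ge0$. By \eqref{eq:K1} and the choice $w=0$, we have $\K(g_j)\le C\min\{1,(2^j\delta)^{1/2}\}\norm{g_j}_{\R^m}$. The Cauchy--Schwarz inequality gives
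\[
\K(g)^2\le C\norm g^2_{H^\sigma(\Omega)}\sum_{j\ge0}2^{-2j\sigma}\min\{1,2^j\delta\},
\]
and summing the series proves the claim.
\end{proof}

\section{Reduced optimality system}\label{sec:system}

Put $\oz:=-\op/\eta$. By \cite[Theorems~2.1 and~3.1]{NHLT}, the optimal control is $f^*=A\oz$, and $(\ou,\oz)$ is the unique solution in $U_0\times U_T$ of
\begin{equation}\label{eq:opt}
L\ou=A\oz,\qquad L^*\oz=r:=\eta^{-1}(u_d-\ou).
\end{equation}
Comparing the costs of $f^*$ and of $f=0$ gives $\norm r\le\eta^{-1}\norm{u_d}$. Hence
\begin{equation}\label{eq:apriori}
\norm r+\norm\ou_U+\norm\oz_U\le C\norm{u_d}.
\end{equation}

For the rest of this section, we assume (H). Fix $\chi\in C_c^\infty(\Omega)$ equal to one near $\bigcup_t\Gamma(t)$. Let $\Phi(\cdot,t)$ be the flow of $\chi\vb$ starting at time zero, and let $\Psi(\xi,t):=(\Phi(\xi,t),t)$. Then $\Psi$ is a $C^2$ diffeomorphism of $\overline{Q_T}$, it is the identity near the lateral boundary, and it maps $\Omega_i(0)\times(0,T)$ onto $Q_i$. Moreover, $\partial_t\Phi=(\chi\vb)\circ\Psi$ is $C^2$. We write
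\[
\widehat w:=w\circ\Psi,\qquad\dot w:=\partial_tw+\chi\vb\cdot\nabla w,\qquad Y:=\{w:\widehat w\in H^1(0,T;L^2(\Omega))\}.
\]
Since $\partial_t\widehat w=\dot w\circ\Psi$, we may norm $Y$ by $\norm w_Y:=\norm w+\norm{\dot w}$. Note that $H^1(Q_T)\subset Y$ and
\begin{equation}\label{eq:Ytrace}
\norm{w(t)}_\Omega^2\le C\norm w\norm w_Y\qquad\forall w\in Y,\ t\in[0,T].
\end{equation}
We also use elliptic regularity. If $w\in H^1_0(\Omega)$ and $\nabla\cdot(\kappa(t)\nabla w)\in L^2(\Omega)$, then
\begin{equation}\label{eq:ell}
\norm w_{H^2(\Omega_1(t)\cup\Omega_2(t))}\le C\norm{\nabla\cdot(\kappa(t)\nabla w)}_\Omega.
\end{equation}
This follows by localization from \cite[Theorem~4.20]{Mc} near the interface and from \cite[Theorem~3.2.1.2]{Gr} near the convex boundary. The constant is uniform in $t$ because the maps $\Phi(\cdot,t)$ and their inverses are bounded in $C^2$.

\begin{lemma}\label{lem:reg}
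Assume \textup{(H)}, and let $w\in U_0$ solve $Lw=f$.
\begin{enumerate}
\item[(i)] If $f\in L^2(Q_T)$, then $\norm w_{H^1(Q_T)}+\norm{Aw}+\sup_t\norm{w(t)}_{H^1_0(\Omega)}\le C\norm f$.
\item[(ii)] If $f\in Y$, then $\norm{\nabla\dot w}\le C\norm f_Y$.
\item[(iii)] If $f\in Y$ and $f(0)\in H^1_0(\Omega)$, then
\[
\norm w_X+\norm{Aw}_Y+\sup_t\norm{\dot w(t)}_{H^1_0(\Omega)}\le C\big(\norm f_Y+\norm{\nabla f(0)}_\Omega\big),
\]
and $(Aw)(t)=-\nabla\cdot(\kappa(t)\nabla w(t))$ for every $t$.
\end{enumerate}
Here $t$ ranges over $[0,T]$. The same statements hold for $w\in U_T$ solving $L^*w=f$, with $f(T)$ in place of $f(0)$.
\end{lemma}

\begin{proof}
Set
\[
\mu:=\det\nabla\Phi,\qquad M:=\mu\widehat\kappa(\nabla\Phi)^{-1}(\nabla\Phi)^{-\top},\qquad b:=\mu(\nabla\Phi)^{-1}\big(((1-\chi)\vb)\circ\Psi\big).
\]
The function $\widehat\kappa$ does not depend on $t$. Hence $M$ has two bounded time derivatives, and $\mu$ and $b$ have at least one. Both $\mu$ and $M$ are uniformly positive, and $\mu(0)=1$. With primes denoting time derivatives, the transformed equation is
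\begin{equation}\label{eq:lag}
(\mu\widehat w',\varphi)_\Omega+(b\cdot\nabla\widehat w,\varphi)_\Omega+(M\nabla\widehat w,\nabla\varphi)_\Omega=(\mu\widehat f,\varphi)_\Omega\qquad\forall\varphi\in H^1_0(\Omega).
\end{equation}
Let $w_n$ be its Galerkin approximation, with $w_n(0)=0$, in the span of the first $n$ Dirichlet eigenfunctions of the Laplacian. The $L^2$ projection $P_n$ onto this span is also a contraction in $H^1_0(\Omega)$. Testing with $w_n'$ and applying Gronwall's lemma, we get
\[
\norm{w_n'}+\sup_t\norm{\nabla w_n(t)}_\Omega\le C\norm f.
\]
Any weak limit solves \eqref{eq:lag}, so it equals $\widehat w$ by the injectivity of $L$. The bound at every time follows from continuity in $L^2(\Omega)$ and weak lower semicontinuity. The equation then bounds $\norm{Aw}$, which proves (i).

For $f\in Y$, we differentiate the Galerkin equations:
\[
(\mu w_n'',\varphi)_\Omega+(M\nabla w_n'+M'\nabla w_n,\nabla\varphi)_\Omega=(g_n-b\cdot\nabla w_n',\varphi)_\Omega,\qquad w_n'(0)=P_nf(0).
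\]
Here $g_n:=(\mu\widehat f)'-\mu'w_n'-b'\cdot\nabla w_n$ satisfies $\norm{g_n}\le C\norm f_Y$. Testing with $w_n'$ and using \eqref{eq:Ytrace} gives $\norm{\nabla w_n'}\le C\norm f_Y$, and hence (ii).

For (iii), we test with $w_n''$ and use
\begin{align*}
(M\nabla w_n'+M'\nabla w_n,\nabla w_n'')_\Omega&=\frac{\mathrm d}{\mathrm dt}\Big[\frac12(M\nabla w_n',\nabla w_n')_\Omega+(M'\nabla w_n,\nabla w_n')_\Omega\Big]\\
&\quad-\frac32(M'\nabla w_n',\nabla w_n')_\Omega-(M''\nabla w_n,\nabla w_n')_\Omega.
\end{align*}
Integration in time, Young's inequality, and the previous bounds yield
\[
\norm{w_n''}+\sup_t\norm{\nabla w_n'(t)}_\Omega\le C\big(\norm f_Y+\norm{\nabla f(0)}_\Omega\big).
\]
This bound passes to $\widehat w$ as before. Together with (i) and \eqref{eq:ell}, it controls all second derivatives of $\widehat w$ on $\Omega_i(0)\times(0,T)$, and thus $\norm w_X$. It also controls $\widehat{Aw}=\widehat f-\widehat w'-\mu^{-1}b\cdot\nabla\widehat w$ in $H^1(0,T;L^2(\Omega))$. All terms in \eqref{eq:lag} are now continuous in time, so \eqref{eq:lag} holds for every $t$. Finally, time reversal gives the statements for $L^*$.
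\end{proof}

When $f(0)\notin H^1_0(\Omega)$, we remove a layer of duration $\delta^2$.

\begin{lemma}\label{lem:split}
Assume \textup{(H)}, and let $w\in U_0$ solve $Lw=f\in Y$. Then $w=w^\sharp+w^\flat$, where $w^\sharp\in U_0$ vanishes for $t\ge\delta^2$, $w^\flat\in U_0\cap X$, and
\[
\norm{w^\sharp}_U+\delta^3\norm{w^\flat}_X\le C\big(\delta^3\norm f_Y+\delta^2\K(f(0))\big).
\]
The time-reversed statement holds for $L^*$.
\end{lemma}

\begin{proof}
Abbreviate $R:=\K(f(0))$, let $g\in H^1_0(\Omega)$ be the corresponding minimizer in \eqref{eq:K}, and put $\gamma:=f(0)-g$. The Euler--Lagrange equation is $\gamma=-\delta^2\Delta g$, so
\[
\norm\gamma_\Omega\le R,\qquad\norm{\nabla g}_\Omega\le\delta^{-1}R,\qquad\norm\gamma_{H^{-1}(\Omega)}\le\delta R.
\]
Define $\widetilde\gamma\in Y$ by $\widetilde\gamma(\Psi(\xi,t)):=\gamma(\xi)$. Since $\mu$ is $C^1$, a change of variables gives $\norm{\widetilde\gamma(t)}_\Omega\le CR$ and $\norm{\widetilde\gamma(t)}_{H^{-1}(\Omega)}\le C\delta R$. Let $\widetilde w\in U_0$ solve $L\widetilde w=\mathbf 1_{\{t<\delta^2\}}\widetilde\gamma$. The boundedness of $L^{-1}$ and Lemma~\ref{lem:reg}(i) give
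\[
\norm{\widetilde w}_U\le C\delta^2R,\qquad\norm{\widetilde w}_{H^1(Q_T)}\le C\delta R.
\]
Set $\zeta_\delta(t):=\zeta(t/\delta^2)$ and $w^\sharp:=\zeta_\delta\widetilde w$. As $\widetilde w(0)=0$, the Poincar\'e inequality on $(0,\delta^2)$, with values in $H^{-1}(\Omega)$ and in $L^2(\Omega)$, shows that
\[
\norm{w^\sharp}_U\le C\norm{\widetilde w}_U\le C\delta^2R,\qquad\norm{\zeta_\delta'\widetilde w}_Y\le C\delta^{-2}\norm{\widetilde w}_{H^1(Q_T)}\le C\delta^{-1}R.
\]
Also, $\norm{\zeta_\delta\widetilde\gamma}_Y\le C\delta^{-1}R$, because $\widetilde\gamma$ is constant along the flow. The remainder $w^\flat:=w-w^\sharp$ solves
\[
Lw^\flat=f-\zeta_\delta\widetilde\gamma-\zeta_\delta'\widetilde w,
\]
and this right-hand side equals $g$ at $t=0$. By Lemma~\ref{lem:reg}(iii), $\norm{w^\flat}_X\le C(\norm f_Y+\delta^{-1}R)$.
\end{proof}

Lemma~\ref{lem:split} does not apply directly to $\ou$, since $A\oz$ may be singular at $t=T$. The identity $L+L^*=2A$ allows us to cancel this singularity. For $u_d\in H^1(Q_T)$, put
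\begin{equation}\label{eq:Lambda}
\Lambda(\delta;u_d):=\delta^3\norm{u_d}_{H^1(Q_T)}+\delta^2\big(\K(u_d(0))+\K(u_d(T))\big)+\delta^{5/2}\norm{u_d}^{3/4}\norm{u_d}^{1/4}_{H^1(Q_T)}.
\end{equation}

\begin{theorem}\label{thm:split}
Assume \textup{(H)}, and let $u_d\in H^1(Q_T)$. For each $\delta\in(0,\delta_0]$, there is a splitting $(\ou,\oz)=(u^\sharp,z^\sharp)+(u^\flat,z^\flat)$ in $U_0\times U_T$ such that $u^\sharp=z^\sharp=0$ for $\delta^2\le t\le T-\delta^2$ and
\begin{equation}\label{eq:split}
\norm{u^\sharp}_U+\norm{z^\sharp}_U+\delta^3\big(\norm{u^\flat}_X+\norm{z^\flat}_X\big)\le C\Lambda(\delta;u_d).
\end{equation}
If, in addition,
\begin{equation}\label{eq:compat}
u_d(0),\,u_d(T)\in H^1_0(\Omega)\qquad\text{and}\qquad\vb(0)\text{ is tangential on }\partial\Omega,
\end{equation}
then $\norm\ou_X+\norm\oz_X\le C\big(\norm{u_d}_{H^1(Q_T)}+\norm{\nabla u_d(0)}_\Omega+\norm{\nabla u_d(T)}_\Omega\big)$.
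\end{theorem}

\begin{proof}
Write $N_0:=\norm{u_d}$ and $N_1:=\norm{u_d}_{H^1(Q_T)}$. By \eqref{eq:apriori} and Lemma~\ref{lem:reg}(i), applied first to $\oz$ and then to $\ou$,
\begin{equation}\label{eq:first}
\norm w_{H^1(Q_T)}+\norm{Aw}+\sup_t\norm{w(t)}_{H^1_0(\Omega)}\le CN_0\qquad\text{for }w\in\{\ou,\oz\}.
\end{equation}
Thus $\norm r_Y\le CN_1$ and $\K(r(T))\le C\K(u_d(T))+C\delta N_0$. Lemma~\ref{lem:split} provides the required splitting of $\oz$.

For the state, let $\omega(t):=\zeta(2t/T)$ and define
\[
\widetilde z:=\omega\oz\in U_T,\qquad y:=\ou-\tfrac12(1-\omega)\oz\in U_0.
\]
The function $L^*\widetilde z=\omega r-\omega'\oz$ vanishes near $t=T$. Hence Lemma~\ref{lem:reg}(iii) gives
\begin{equation}\label{eq:ztilde}
\norm{A\widetilde z}_Y+\norm{\dot{\widetilde z}(0)}_{H^1_0(\Omega)}\le CN_1.
\end{equation}
Since $L\oz=2A\oz-r$, we have
\[
Ly=g:=A\widetilde z+\tfrac12(1-\omega)r+\tfrac12\omega'\oz,\qquad\norm g_Y\le CN_1.
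\]
The equation for $\widetilde z$ and the condition $\ou(0)=0$ show that
\begin{equation}\label{eq:g0}
g(0)=(A\widetilde z)(0)=\eta^{-1}u_d(0)+\dot{\widetilde z}(0)+\gamma,\qquad\gamma:=(1-\chi)\vb(0)\cdot\nabla\oz(0).
\end{equation}
By \eqref{eq:Ytrace}, \eqref{eq:first}, and \eqref{eq:ztilde}, we have $\norm{(A\widetilde z)(0)}_\Omega\le C(N_0N_1)^{1/2}$. As $1-\chi$ vanishes near $\Gamma(0)$, estimate \eqref{eq:ell} yields $\norm\gamma_{H^1(\Omega)}\le C(N_0N_1)^{1/2}$. Moreover, $\norm\gamma_\Omega\le CN_0$ by \eqref{eq:first}. We apply \eqref{eq:K1} to $\gamma$ and use \eqref{eq:ztilde} to obtain
\[
\K(g(0))\le C\big(\K(u_d(0))+\delta N_1+\delta^{1/2}N_0^{3/4}N_1^{1/4}\big).
\]
Lemma~\ref{lem:split} now splits $y$ with the bound $C\Lambda(\delta;u_d)$. Setting $u^\sharp:=y^\sharp+\frac12(1-\omega)z^\sharp$ and $u^\flat:=y^\flat+\frac12(1-\omega)z^\flat$ proves \eqref{eq:split}.

Now assume \eqref{eq:compat}. The tangential derivatives of $\oz(0)$ vanish on each facet of $\Omega$, so $\gamma\in H^1_0(\Omega)$. By \eqref{eq:first}--\eqref{eq:g0}, both $r(T)$ and $g(0)$ lie in $H^1_0(\Omega)$, with norms bounded by the claimed right-hand side. It remains to apply Lemma~\ref{lem:reg}(iii) to $\oz$ and $y$.
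\end{proof}

\section{Finite element discretization}\label{sec:fem}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming simplicial meshes of $Q_T$, with element diameters $h_K$ and $h:=\max_Kh_K\le\delta_0^3$. Each element is assigned to one of two discrete subdomains $Q_{1,h}$ and $Q_{2,h}$. The mismatch region is $S_h:=(Q_1\cap Q_{2,h})\cup(Q_2\cap Q_{1,h})$. We always assume that the meshes are \emph{fitted}, meaning that
\begin{equation}\label{eq:fit}
\dist(\cdot,\Gamma^*)\le Ch_K^2\quad\text{on }S_h\cap K\qquad\forall K\in\mathcal T_h.
\end{equation}
The meshes of \cite{NHLT} have this property, since their discrete interface interpolates the $C^2$ surface $\Gamma^*$; see \cite[Lemma~3.2]{NLHT}. Quasi-uniformity and (H) are assumed only where stated.

\subsection{Space-time interface-fitted method}

Let $W_h\subset W$ consist of the continuous piecewise affine functions, and let $U_h:=W_h\cap U_0$. Put $\kappa_h:=\kappa_i$ in $Q_{i,h}$, and let $a_h$ be the form $a$ with $\kappa_h$ in place of $\kappa$. In the variable $\oz_h:=-\op_h/\eta$, the method of \cite{NHLT} determines $(\ou_h,\oz_h)$ as the solution $(u_h,z_h)\in U_h\times W_h$ of
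\begin{equation}\label{eq:disc}
\begin{aligned}
a_h(u_h,\varphi_h)-(\kappa_h\nabla z_h,\nabla\varphi_h)&=F(\varphi_h)&&\forall\varphi_h\in W_h,\\
a_h(\phi_h,z_h)+\eta^{-1}(u_h,\phi_h)&=G(\phi_h)&&\forall\phi_h\in U_h,
\end{aligned}
\end{equation}
with $F=0$ and $G=\eta^{-1}(u_d,\cdot)$. The norms used there are
\[
\tn w^2:=(\kappa_h\nabla w,\nabla w),\qquad\tn w_*^2:=\tn w^2+\sup_{0\ne\varphi_h\in W_h}\frac{\langle\partial_tw,\varphi_h\rangle^2}{\tn{\varphi_h}^2},
\]
with piecewise derivatives for $w\in H^1(Q_{1,h}\cup Q_{2,h})$. We have $\tn w_*\le C\norm w_U$ and $\tn w_*\le C\norm{Dw}$. The following variant of \cite[Lemma~4.1]{NHLT} is uniform in $\eta$.

\begin{lemma}\label{lem:stab}
If $|F(\varphi_h)|\le R\tn{\varphi_h}$ on $W_h$ and $|G(\phi_h)|\le R\tn{\phi_h}$ on $U_h$, then \eqref{eq:disc} has a unique solution, and $\tn{u_h}_*+\tn{z_h}\le CR$ with $C$ independent of $\eta$.
\end{lemma}

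\begin{proof}
Since $a_h(u_h,u_h)\ge\tn{u_h}^2$, the choice $\varphi_h=u_h$ gives $\tn{u_h}\le\tn{z_h}+R$. Next, we take $\varphi_h=z_h$ and $\phi_h=u_h$, and subtract:
\[
\tn{z_h}^2+\eta^{-1}\norm{u_h}^2=G(u_h)-F(z_h)\le R\,(2\tn{z_h}+R).
\]
Thus $\tn{z_h}\le3R$ and $\tn{u_h}\le4R$. The first equation then gives $|(\partial_tu_h,\varphi_h)|\le CR\tn{\varphi_h}$. As the system is square, the estimate implies unique solvability.
\end{proof}

For any $(u,z)\in U_0\times U_T$, let $(u_h,z_h)$ solve \eqref{eq:disc} with
\begin{equation}\label{eq:FG}
F(\varphi_h)=a(u,\varphi_h)-(\kappa\nabla z,\nabla\varphi_h),\qquad G(\phi_h)=a(\phi_h,z)+\eta^{-1}(u,\phi_h).
\end{equation}
Then $\E(u,z):=\tn{u-u_h}_*+\tn{z-z_h}$ is a seminorm on $U_0\times U_T$. By \eqref{eq:adj} and \eqref{eq:opt}, the error of the method is
\[
\E[u_d]:=\E(\ou,\oz)=\tn{\ou-\ou_h}_*+\eta^{-1}\tn{\op-\op_h}.
\]
It also bounds the error in the control, since $\norm{f^*-A\oz_h}_{W'}=\norm{\oz-\oz_h}_W\le C\E[u_d]$.

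\subsection{Error estimates}

For $w\in X$, let $E_iw\in H^2(\R^{m+1})$ be the Stein extension of $w|_{Q_i}$ \cite{Stein}, whose norm is at most $C\norm w_X$. As in \cite{NHLT}, put $\pi w:=E_iw$ in $Q_{i,h}$.

\begin{lemma}\label{lem:interp}
Let $w\in X\cap U_0$, and suppose that $h_K\le\ell$ for all elements meeting $\supp w$. Then there is $I_hw\in W_h\cap U_0$ such that
\[
\ell^{-1}\norm{w-I_hw}+\norm{D(w-I_hw)}+\norm{Dw}_{S_h}\le C\ell\norm w_X.
\]
The same holds with $U_T$ in place of $U_0$. In both cases, $\tn{\pi w-w}_*\le Ch\norm w_X$.
\end{lemma}

\begin{proof}
Let $S$ be the part of $S_h$ covered by elements with $h_K\le\ell$. By \eqref{eq:fit} and \eqref{eq:strip}, applied in $Q_1$ and $Q_2$ with $\varepsilon=C\ell^2$,
\begin{equation}\label{eq:mismatch}
\norm{DE_1w}_S+\norm{DE_2w}_S\le C\ell\norm w_X.
\end{equation}
This bounds $\norm{Dw}_{S_h}$. With $\ell=h$, it also bounds $\tn{\pi w-w}_*$, since $\pi w-w$ equals $\pm(E_1w-E_2w)$ on $S_h$ and vanishes elsewhere.

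We construct $I_hw$ following \cite{Ve}. Let $P_K$ be the affine function with the same mean and the same mean space-time gradient as $w$ on $K$. Put $\epsilon_K:=\norm{D(w-P_K)}_K$, which vanishes unless $K$ meets $\supp w$. If $K$ belongs to $Q_{i,h}$, we compare $Dw$ with the mean of $DE_iw$ and find
\[
\epsilon_K\le Ch_K\norm{E_iw}_{H^2(K)}+\norm{D(E_1w-E_2w)}_{K\cap S_h}.
\]
Hence $\sum_K\epsilon_K^2\le C\ell^2\norm w_X^2$ by \eqref{eq:mismatch}. The Poincar\'e and trace inequalities give
\[
\norm{w-P_K}_K+h_K^{1/2}\norm{w-P_K}_{\partial K}\le Ch_K\epsilon_K.
\]
Since $w\in H^1(Q_T)$, it follows that $|P_K-P_{K'}|\le Ch_K^{(1-m)/2}(\epsilon_K+\epsilon_{K'})$ on a facet shared by $K$ and $K'$. Likewise, $|P_K|\le Ch_K^{(1-m)/2}\epsilon_K$ on a facet where $w=0$.

At vertices on the lateral boundary or at $t=0$, set $I_hw:=0$. Each of these vertices lies on a boundary facet where $w=0$. At any other vertex $P$, use the value of $P_K$ for one element $K\ni P$. As $Q_T$ is Lipschitz, the elements around a vertex are connected through facets. Therefore
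\[
|(I_hw-P_K)(P)|\le Ch_K^{(1-m)/2}\sum_{K'\ni P}\epsilon_{K'}\qquad\text{for each vertex }P\text{ of }K.
\]
By scaling, $h_K^{-1}\norm{w-I_hw}_K+\norm{D(w-I_hw)}_K\le C\sum_{K'\cap K\ne\emptyset}\epsilon_{K'}$. Summation over $K$ finishes the proof for $U_0$. For $U_T$, replace $t=0$ by $t=T$.
\end{proof}

\begin{lemma}\label{lem:two}
For all $(u,z)\in U_0\times U_T$, we have
\begin{equation}\label{eq:rough}
\E(u,z)\le C\big(\norm u_U+\norm z_U\big).
\end{equation}
If also $u,z\in X$, and $h_K\le\ell$ for all elements meeting their supports, then
\begin{equation}\label{eq:smooth}
\E(u,z)\le C\ell\big(\norm u_X+\norm z_X\big).
\end{equation}
On quasi-uniform meshes, \eqref{eq:smooth} holds with $\ell=h$ and with $C$ independent of $\eta$.
\end{lemma}

\begin{proof}
By \eqref{eq:adj}, the functionals \eqref{eq:FG} satisfy the assumptions of Lemma~\ref{lem:stab} with $R=C(\norm u_U+\norm z_U)$. This proves \eqref{eq:rough}.

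For \eqref{eq:smooth}, we may assume $\ell\le h$. Put $e_u:=u-I_hu$ and $e_z:=z-I_hz$. The pair $(u_h-I_hu,z_h-I_hz)$ solves \eqref{eq:disc} with
\begin{align*}
F(\varphi_h)&=a_h(e_u,\varphi_h)-(\kappa_h\nabla e_z,\nabla\varphi_h)+((\kappa-\kappa_h)\nabla(u-z),\nabla\varphi_h)_{S_h},\\
G(\phi_h)&=a_h(\phi_h,e_z)+\eta^{-1}(e_u,\phi_h)+((\kappa-\kappa_h)\nabla z,\nabla\phi_h)_{S_h}.
\end{align*}
Since $\phi_h(0)=0$ and $e_z(T)=0$, we have $(\partial_t\phi_h,e_z)=-(\phi_h,\partial_te_z)$. Lemma~\ref{lem:stab} therefore applies with
\[
R=C\big(\norm{De_u}+\norm{De_z}+\norm{\nabla u}_{S_h}+\norm{\nabla z}_{S_h}+\eta^{-1}\norm{e_u}\big),
\]
where $C$ is independent of $\eta$. Lemma~\ref{lem:interp} and the triangle inequality give \eqref{eq:smooth}.

On quasi-uniform meshes, we replace $I_hu$ by the $L^2(Q_T)$ projection $\Pi_hu$ of $u$ onto $U_h$. The term $\eta^{-1}(e_u,\phi_h)$ then vanishes. The bound on $\norm{De_u}$ is preserved, because the inverse inequality gives $\norm{D(\Pi_hu-I_hu)}\le Ch^{-1}\norm{u-I_hu}\le Ch\norm u_X$.
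\end{proof}

Lemmas~\ref{lem:interp} and~\ref{lem:two} immediately give the following strengthening of \cite[Theorem~4.5]{NHLT}. It does not require (H).

\begin{theorem}\label{thm:H2}
Let $m\ge1$ and $\ou,\op\in H^1(Q_T)\cap H^2(Q_1\cup Q_2)$. On shape-regular fitted meshes,
\[
\tn{\ou-\ou_h}_*+\eta^{-1}\tn{\op-\op_h}\le Ch\big(\norm\ou_{H^2(Q_1\cup Q_2)}+\eta^{-1}\norm\op_{H^2(Q_1\cup Q_2)}\big).
\]
The same bound holds with $\pi\ou$ and $\pi\op$ in place of $\ou$ and $\op$ on the left. If the meshes are quasi-uniform, then $C$ is independent of $\eta$.
\end{theorem}

We turn to the main estimate, which involves only the data.

\begin{theorem}\label{thm:main}
Assume \textup{(H)}. Let $m\ge1$, $\theta\ge0$, and $u_d\in H^\theta(Q_T)$. On shape-regular fitted meshes,
\[
\tn{\ou-\ou_h}_*+\eta^{-1}\tn{\op-\op_h}\le C\rho_\theta(h)\norm{u_d}_{H^\theta(Q_T)},
\]
where $\rho_\theta$ is given by \eqref{eq:rho}.
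\end{theorem}

\begin{proof}
First let $u_d\in H^1(Q_T)$, and use Theorem~\ref{thm:split} with $\delta:=h^{1/3}$. We apply \eqref{eq:rough} to $(u^\sharp,z^\sharp)$ and \eqref{eq:smooth} to $(u^\flat,z^\flat)$, and obtain
\begin{equation}\label{eq:master}
\E[u_d]\le C\Lambda(h^{1/3};u_d).
\end{equation}
For $\theta\ge1$, the traces $u_d(0)$ and $u_d(T)$ are bounded in $H^{\theta-1/2}(\Omega)$ by $C\norm{u_d}_{H^\theta(Q_T)}$. The claim then follows from \eqref{eq:master}, \eqref{eq:Lambda}, and \eqref{eq:K2}.

Now let $\theta<1$ and $\norm{u_d}_{H^\theta(Q_T)}=1$. Extend $u_d$ to $H^\theta(\R^{m+1})$, and obtain $g$ by discarding all frequencies of modulus greater than $1/h$. Then
\[
\norm{u_d-g}\le Ch^\theta,\qquad\norm g\le C,\qquad\norm g_{H^\sigma(Q_T)}\le Ch^{\theta-\sigma}\quad(\theta\le\sigma\le1).
\]
By \eqref{eq:rough} and \eqref{eq:apriori}, $\E[u_d-g]\le Ch^\theta$. Take $\sigma:=\max\{\theta,\frac34\}$. The trace theorem and \eqref{eq:K2} give $\K(g(0))+\K(g(T))\le C\delta^{\sigma-1/2}h^{\theta-\sigma}$. Thus \eqref{eq:master} yields
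\[
\E[g]\le C\big(h^\theta+h^{1/2+\theta-2\sigma/3}+h^{7/12+\theta/4}\big).
\]
The middle term equals $\rho_\theta(h)$. It dominates the other two, because its exponent is $\min\{\theta,\frac12+\frac\theta3\}$ and $\frac7{12}+\frac\theta4\ge\frac12+\frac\theta3$ for $\theta\le1$.
\end{proof}

The splitting also gives two ways to reach first order. Let $d(t):=\min\{t,T-t\}$ and $d_K:=\min_Kd$.

\begin{corollary}\label{cor:first}
Assume \textup{(H)}, let $u_d\in H^1(Q_T)$, and let the meshes be shape-regular and fitted.
\begin{enumerate}
\item[(i)] If \eqref{eq:compat} holds, then $\E[u_d]\le Ch\big(\norm{u_d}_{H^1(Q_T)}+\norm{\nabla u_d(0)}_\Omega+\norm{\nabla u_d(T)}_\Omega\big)$.
\item[(ii)] If, for some $\alpha>\frac14$,
\begin{equation}\label{eq:graded}
h_K\le Ch\,(d_K+h)^\alpha\qquad\forall K\in\mathcal T_h,
\end{equation}
then $\E[u_d]\le Ch\norm{u_d}_{H^1(Q_T)}$, whether or not \eqref{eq:compat} holds.
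\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) combines Theorems~\ref{thm:split} and~\ref{thm:H2}. For (ii), let $\norm{u_d}_{H^1(Q_T)}=1$, so that $\Lambda(\delta;u_d)\le C\delta^{5/2}|\log\delta|^{1/2}$ by \eqref{eq:K2}. Let $\mathbf w_j^\sharp+\mathbf w_j^\flat$ be the splitting of $(\ou,\oz)$ for $\delta_j:=2^{-j}\delta_0$, and let $N$ be the largest index with $\delta_N^2\ge h$. Then
\[
(\ou,\oz)=\mathbf w_0^\flat+\sum_{j=0}^{N-1}(\mathbf w_{j+1}^\flat-\mathbf w_j^\flat)+\mathbf w_N^\sharp.
\]
The $j$th difference equals $\mathbf w_j^\sharp-\mathbf w_{j+1}^\sharp$, so it is supported in $\{d\le\delta_j^2\}$. Elements meeting this set satisfy $h_K\le Ch\delta_j^{2\alpha}$. Lemma~\ref{lem:two} and \eqref{eq:split} give
\[
\E[u_d]\le Ch\sum_{j\ge0}\delta_j^{2\alpha-1/2}|\log\delta_j|^{1/2}+C\delta_N^{5/2}|\log\delta_N|^{1/2}\le Ch.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that the mesh is no finer than \eqref{eq:graded} requires, that is, $h_K\ge ch(d_K+h)^\alpha$. It then has at most $Ch^{-m-1}\int_0^Td(t)^{-\alpha(m+1)}\,\mathrm dt$ elements. For $m\le2$ and $\frac14<\alpha<\frac1{m+1}$, this is $O(h^{-m-1})$, as for a quasi-uniform mesh.
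\end{remark}

\section{Sharpness results}\label{sec:sharp}

We assume (H) throughout this section. Call a family of meshes \emph{tilted} if there is $c_0>0$ such that every interior facet within distance $c_0$ of $\partial\Omega\times\{T\}$ has a unit normal $(n_x,n_t)$ with $|n_x|\ge c_0$. We first construct such a family and then give two examples.

\subsection{A family of meshes}\label{sec:mesh}

Let $k:=T/n$ with $n\in\mathbb N$. Take quasi-uniform simplicial meshes of $\Omega$ of size comparable to $k$, fitted to $\Gamma(0)$ in the sense of \eqref{eq:fit}. Number the vertices. Give each vertex $a$ a color $\nu(a)\in\{1,\dots,N\}$ so that neighbors have different colors. By shape regularity, $N$ can be chosen independently of $k$.
\begin{enumerate}
\item For each spatial element with ordered vertices $a_0,\dots,a_m$, split the prism over $[0,k]$ into the simplices with vertices $(a_0,0),\dots,(a_i,0),(a_i,k),\dots,(a_m,k)$, where $0\le i\le m$. Extend this conforming mesh to $Q_T$ by successive reflections in the planes $t=jk$. Each simplex inherits the subdomain label of its spatial element.
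\item Move each vertex $(a,jk)$ with $T/2<jk<T$ to $(a,jk+k\nu(a)/(2N))$.
\item Apply the nodal interpolant $\Psi_k$ of $\Psi$ to the resulting mesh.
\end{enumerate}
After step 2, each simplex still projects onto its spatial element and has one vertical edge, of length between $k/2$ and $3k/2$. The mesh is therefore conforming and quasi-uniform. In step 3,
\[
\norm{\Psi-\Psi_k}_{L^\infty}+k\norm{D(\Psi-\Psi_k)}_{L^\infty}\le Ck^2.
\]
Since $Q_T$ is convex, $\Psi_k$ is uniformly bi-Lipschitz for small $k$. It preserves $t$ and is the identity near the lateral boundary, so it maps $\overline{Q_T}$ onto itself. The final meshes are thus quasi-uniform, with $h$ comparable to $k$, and they satisfy \eqref{eq:fit}.

Every interior facet near $t=T$ has two vertices that come from different time levels or have different colors on the same level. Their times differ by at least $k/(2N)$, while their distance is at most $Ck$. Hence $|n_t|\le C|n_x|$, and the family is tilted.

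\subsection{Example 1: oscillation in time}

The first example is modeled on the undamped alternating mode of the Crank--Nicolson scheme.

\begin{lemma}\label{lem:osc}
On the meshes of Section~\ref{sec:mesh}, for each sufficiently small $h$ there is a desired state $u_d$ such that $\E[u_d]\ge c$ and $\norm{u_d}_{H^\theta(Q_T)}\le Ch^{-\theta}$ for $0\le\theta\le1$.
\end{lemma}

\begin{proof}
Fix a nonzero $g\in C_c^\infty((\Omega\setminus\supp\chi)\times(0,T/2))$. For small $k$, steps 2 and 3 do not change the mesh near $\supp g$. Let $\Theta(t)$ be piecewise affine with $\Theta(jk)=(-1)^j$, and let $\phi_h\in U_h$ be the nodal interpolant of $g\Theta$. We take $u_d:=\phi_h$.

Let $P$ be a vertex whose patch meets $\supp\phi_h$, with nodal basis function $\lambda_P$. On this patch, $\phi_h-g(P)\Theta$ is piecewise affine with nodal values $O(k)$. Therefore
\begin{equation}\label{eq:patch}
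|\phi_h-g(P)\Theta|\le Ck,\qquad|D(\phi_h-g(P)\Theta)|\le C.
\end{equation}
In particular, $|\phi_h|+|\nabla\phi_h|+k|\partial_t\phi_h|\le C$, and interpolation gives the bound in $H^\theta(Q_T)$.

Under reflection in the time level of $P$, the function $\lambda_P$ is even and $\Theta'$ is odd. Thus $(\Theta',\lambda_P)=0$, and \eqref{eq:patch} gives $|(\partial_t\phi_h,\lambda_P)|\le Ck^{m+1}$. Expanding $\oz_h$ in the nodal basis, we find $|(\partial_t\phi_h,\oz_h)|\le C\norm{\oz_h}$. The second equation of \eqref{eq:disc} now yields
\[
\norm{\phi_h}^2=\eta\,a_h(\phi_h,\oz_h)+(\ou_h,\phi_h)\le C\big(\tn{\oz_h}+\tn{\ou_h}\big).
\]
By \eqref{eq:patch}, $\norm{\phi_h-g\Theta}\to0$ as $h\to0$. Hence $\norm{\phi_h}^2\to\frac13\norm g^2$, so $\tn{\oz_h}+\tn{\ou_h}\ge c$.

On the other hand, $\phi_h\rightharpoonup0$ in $L^2(Q_T)$. By \eqref{eq:first} and Rellich's theorem, the exact solutions $w\in\{\ou,\oz\}$ tend to zero in $L^2(Q_T)$. Then $\norm w_W^2=(Aw,w)\le C\norm w\to0$. The triangle inequality gives $\E[u_d]\ge c$ for small $h$.
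\end{proof}

\subsection{Example 2: a layer at the final time}

The second example bounds the best approximation error from below. It therefore applies to any method that seeks the adjoint in $W_h$.

Fix a facet $\Sigma$ of $\Omega$, and choose Cartesian coordinates $x=(x_1,x')$ with $\Sigma\subset\{x_1=0\}$ and $\Omega\subset\{x_1>0\}$. Put $\tau:=T-t$ and $\delta:=h^{1/3}$.

\begin{lemma}\label{lem:layer}
Let the meshes be quasi-uniform and tilted. Let $g$ be a Lipschitz function on $\overline{Q_T}$ that does not vanish identically on $\Sigma\times\{T\}$. For sufficiently small $h$, every $u_d\in H^1(Q_T)$ that equals $g$ on $\{x_1<\delta,\ \tau<\delta^2\}$ satisfies
\[
\inf_{w_h\in W_h}\norm{\nabla(\oz-w_h)}\ge ch^{5/6}-Ch\norm{u_d}_{H^1(Q_T)}.
\]
The constants and the threshold for $h$ may depend on $g$, but not otherwise on $u_d$.
\end{lemma}

\begin{proof}
Write $N_1:=\norm{u_d}_{H^1(Q_T)}$. Let $\mathcal O\subset Q_T$ be a fixed neighborhood of $\Sigma\times(0,T)$ in which $\chi=0$ and $\kappa$ is constant. By Lemma~\ref{lem:reg}(ii), \eqref{eq:ell}, and \eqref{eq:first},
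\begin{equation}\label{eq:mixed}
\norm{\nabla\oz}_{H^1(\mathcal O)}\le CN_1.
\end{equation}
Choose a smooth $\beta$, compactly supported in the relative interior of $\Sigma$, such that $\int_\Sigma g(T)\beta=1$. For $m=1$, $\beta$ is a number. Define
\begin{gather*}
\phi_0(x):=\delta x_1\zeta(x_1/\delta)\beta(x'),\\
\phi:=\zeta(\tau/\delta^2)\big(\phi_0-\kappa\tau\Delta\phi_0+\tfrac12\kappa^2\tau^2\Delta^2\phi_0\big),\qquad\psi:=(\partial_\tau+\kappa\Delta)\phi.
\end{gather*}
For small $h$, the functions $\phi$ and $\psi$ are supported in the closure of the box $B:=(0,\delta)\times\supp\beta\times(0,\delta^2)\subset\mathcal O$, whose volume is at most $Ch$. They vanish on $x_1=0$, and
\begin{equation}\label{eq:test}
|\partial_\tau\phi|+|\psi|\le C,\qquad|\partial_\tau^2\psi|\le C\delta^{-4}.
\end{equation}
Near $\tau=0$ we have $\psi=\frac12\kappa^3\tau^2\Delta^3\phi_0$, so $\psi=\partial_\tau\psi=0$ at $\tau=0$.

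We first bound $(\oz,\partial_\tau^2\psi)$ from below. Testing $L^*\oz=r$ with $\partial_\tau^2\phi$ and integrating by parts gives
\[
-(\oz,\partial_\tau^2\psi)=\eta^{-1}(g,\partial_\tau^2\phi)+(q,\partial_\tau^2\phi),\qquad q:=\vb\cdot\nabla\oz-\eta^{-1}\ou.
\]
We have $\partial_\tau\phi=-\kappa\Delta\phi_0$ at $\tau=0$, and $\int_0^\delta\partial_1^2\phi_0\,\mathrm dx_1=-\delta\beta$. As $g$ is Lipschitz,
\[
(g,\partial_\tau^2\phi)=\kappa(g(T),\Delta\phi_0)_\Omega-(\partial_\tau g,\partial_\tau\phi)=-\kappa\delta+O(\delta^2).
\]
By \eqref{eq:first} and \eqref{eq:mixed}, $\norm{\partial_\tau q}_{\mathcal O}\le CN_1$. Since $\oz(T)=0$, we have $q(T)=-\eta^{-1}\ou(T)$ in $\mathcal O$. By the Poincar\'e inequality in $x_1$, the $L^1$ norm of $\ou(T)$ on $(0,\delta)\times\supp\beta$ is at most $C\delta^{3/2}\norm{\nabla\ou(T)}_\Omega$. One integration by parts in $\tau$, together with \eqref{eq:test}, therefore gives $|(q,\partial_\tau^2\phi)|\le Ch^{1/2}N_1$. Altogether,
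\begin{equation}\label{eq:lower}
|(\oz,\partial_\tau^2\psi)|\ge ch^{1/3}-Ch^{1/2}N_1.
\end{equation}

Next, let $w_h\in W_h$ and $e:=\norm{\nabla(\oz-w_h)}$. The Poincar\'e inequality in $x_1$ gives $\norm{\oz-w_h}_B\le\delta e$. By \eqref{eq:test},
\begin{equation}\label{eq:up1}
|(\oz-w_h,\partial_\tau^2\psi)|\le C\delta e\,\delta^{-4}h^{1/2}=Ch^{-1/2}e.
\end{equation}
The jump of $Dw_h$ across an interior facet is normal to that facet. Since the mesh is tilted, $|[\partial_\tau w_h]|\le c_0^{-1}|[\nabla w_h]|$ on all interior facets $F$ meeting $\overline B$. We integrate by parts twice in $\tau$, element by element. No terms arise on $\partial Q_T$, and $\nabla\oz$ has no jumps in $\mathcal O$. With $K$ running over the elements meeting $\overline B$, the trace inequality in $L^1$ yields
\begin{align*}
|(w_h,\partial_\tau^2\psi)|&\le C\sum_F\int_F|[\nabla w_h]|\le C\sum_K\int_{\partial K}|\nabla(w_h-\oz)|\\
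&\le C\sum_K\big(h^{-1}\norm{\nabla(w_h-\oz)}_{L^1(K)}+\norm{D\nabla\oz}_{L^1(K)}\big).
\end{align*}
Because $h\le\delta^2$, these elements have total volume at most $Ch$. By the Cauchy--Schwarz inequality and \eqref{eq:mixed},
\begin{equation}\label{eq:up2}
|(w_h,\partial_\tau^2\psi)|\le Ch^{-1/2}e+Ch^{1/2}N_1.
\end{equation}
Combining \eqref{eq:lower}--\eqref{eq:up2} gives $e\ge ch^{5/6}-ChN_1$.
\end{proof}

Together, the two examples show that Theorem~\ref{thm:main} cannot be improved.

\begin{theorem}\label{thm:sharp}
Assume \textup{(H)}, and let $m\ge1$.
\begin{enumerate}
\item[(i)] Let the meshes be fitted, quasi-uniform, and tilted. If $u_d$ is Lipschitz and does not vanish identically on $\partial\Omega\times\{T\}$, then, with constants depending on $u_d$,
\[
ch^{5/6}\le\E[u_d]\le Ch^{5/6}\qquad\text{for all sufficiently small }h.
\]
\item[(ii)] On the meshes of Section~\ref{sec:mesh}, for every $\theta\ge0$ and all sufficiently small $h$,
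\[
c\rho_\theta(h)\le\sup_{0\ne u_d\in H^\theta(Q_T)}\frac{\E[u_d]}{\norm{u_d}_{H^\theta(Q_T)}}\le C\rho_\theta(h).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), the lower bound is Lemma~\ref{lem:layer} with $g=u_d$ and a suitable facet $\Sigma$. The upper bound follows from \eqref{eq:master} and \eqref{eq:K1}, since $u_d(0),u_d(T)\in H^1(\Omega)$.

In (ii), the upper bound is Theorem~\ref{thm:main}. The lower bound follows from Lemma~\ref{lem:osc} if $\theta\le\frac34$, and from (i) with $u_d=1$ if $\theta>1$. For the remaining cases, put $\varrho:=(x_1^2+\tau^2)^{1/2}$ and
\[
u_d^{(1)}:=\zeta\Big(\frac\varrho{4\delta}\Big),\qquad u_d^{(2)}:=\min\Big\{1,\frac{\max\{0,\log(1/\varrho)\}}{\log(1/(2\delta))}\Big\}.
\]
Both functions equal one on $\{\varrho\le2\delta\}$, which contains $\{x_1<\delta,\ \tau<\delta^2\}$. Using polar coordinates in the $(x_1,\tau)$ plane, we find
\[
\norm{u_d^{(1)}}\le C\delta,\qquad\norm{u_d^{(1)}}_{H^1(Q_T)}\le C,\qquad\norm{u_d^{(2)}}_{H^1(Q_T)}\le C|\log h|^{-1/2}.
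\]
By Lemma~\ref{lem:layer} with $g=1$, both produce an error of at least $ch^{5/6}$. For $\frac34<\theta<1$, interpolation gives $\norm{u_d^{(1)}}_{H^\theta(Q_T)}\le Ch^{(1-\theta)/3}$, so the quotient is at least $ch^{1/2+\theta/3}$. For $\theta=1$, the function $u_d^{(2)}$ gives a quotient of at least $ch^{5/6}|\log h|^{1/2}$.
\end{proof}

\begin{remark}\label{rem:fail}
For the desired states in Theorem~\ref{thm:sharp}(i), the adjoint does not belong to $H^2(Q_1\cup Q_2)$. Otherwise we would have $|(\oz,\partial_\tau^2\psi)|=|(\partial_\tau^2\oz,\psi)|\le Ch^{1/2}$. This contradicts \eqref{eq:lower}, whose proof does not involve the mesh. Thus, under (H), the regularity assumption of \cite[Theorem~4.5]{NHLT} fails for $u_d=1$, and on tilted quasi-uniform fitted meshes the exact order for this desired state is $5/6$.
\end{remark}

\end{document}
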